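\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\pa}{\mathrm{pa}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{mydef}{Definition}

\title{Distributional Equivalence of Path Diagrams\\ One Arrowhead at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Nowzohour, Maathuis, Evans and B\"uhlmann that acyclic path diagrams with the same skeleton and collider triples are distributionally equivalent. It consists of one substitution in one structural equation and an induction on the number of arrowheads in which the diagrams differ. No treks, standardization or genericity arguments are needed. The method also gives exact equality of models for simple cyclic diagrams, where equality up to closure was known. We also derive the necessary conditions of the same authors, equal skeletons and equal v-structures, from a sign change argument.
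\end{abstract}

\section{Introduction}
We study when two path diagrams describe the same set of covariance matrices. A path diagram encodes a linear structural equation model, with directed edges for regression coefficients and bidirected edges for correlated errors. Diagrams with the same model cannot be told apart from Gaussian observational data, so any method for learning the diagram has to take such coincidences into account.

\citet{Now17} addressed this question with a focus on bow-free acyclic path diagrams (BAPs). Their Theorem~2 says that diagrams with the same skeleton and the same collider triples have the same model. It is the result from which their algorithm builds equivalence classes, and the goal of this paper is a simpler proof of it. We also revisit their necessary conditions.

\subsection*{Example of an Equivalence}
The chain $1 \to 2 \to 3$ can be reversed in four steps:
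\begin{align*}
  (1 \to 2 \to 3), \quad (1 \leftrightarrow 2 \to 3), \quad (1 \leftarrow 2 \to 3), \quad
  (1 \leftarrow 2 \leftrightarrow 3), \quad (1 \leftarrow 2 \leftarrow 3).
\end{align*}
Each step adds or removes an arrowhead at a node that has no other arrowhead. In the first step we regard the whole right-hand side of $X_2 = B_{21}X_1 + \epsilon_2$ as the new error of $X_2$. This error is correlated with $\epsilon_1 = X_1$ but not with $\epsilon_3$, as the second diagram requires. The variables themselves are left unchanged. We will show that steps of this kind are all one needs.

\subsection*{Challenges}
The original proof changes all edges at once. It standardizes the variables, copies the edge weights from one diagram to the other, and solves a linear system for the new error variances. It then compares covariances by Wright's path tracing formula, which has to be proved for error matrices not yet known to be positive semidefinite. Changing one arrowhead at a time avoids all of this. The only difficulty is to find a valid order for the changes, since a careless order creates new colliders.

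\subsection*{Contributions}
Our main contribution is the proof of Theorem~\ref{thm:sufficient}, which consists of Lemma~\ref{lem:move} and one induction. It gives exact equality of the models, singular covariance matrices included, and cites no other result. One additional step extends it to simple diagrams with cycles (Theorem~\ref{thm:cyclic}).

We also give elementary proofs of two forms of the induced subgraph theorem of \citet[Theorem~1]{Now17}, and deduce their Corollary~1 in full. A third, pointwise reading of the induced subgraph theorem is not proved here. We state the difference in Section~\ref{sec:necessary}.

\subsection*{Related Work}
Two lines of work meet in our proof. The first concerns local rules that turn a structural equation model into an equivalent one \citep{Ste86,Lee90}. Lemma~\ref{lem:move} is essentially the simplest case of the replacing rule of \citet{Lee90}, and we claim no novelty for it. The second concerns chains of local changes between Markov equivalent graphs. The strategy of removing one difference at a time, guided by a topological order, is due to \citet{Chi95} for directed acyclic graphs. \citet{Zha05} and \citet{Tia05} carried it over to ancestral graphs.

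The closest earlier argument is that of \citet[Proposition~5]{Omm17}, who already treat BAPs with the same skeleton and collider triples by repeatedly exchanging one edge. They justify an exchange by generic identifiability and dimension, and their conclusion is algebraic equivalence, which is weaker than equality of the models. The substitution used here is both more elementary and exact. \citet[Theorem~7]{Ame20} extend the trek-based proof to simple cyclic diagrams. They obtain equality up to closure and remark that they know no example in which exact equality fails. Theorem~\ref{thm:cyclic} shows that there is none. Its extra step, reversing a cycle, is a known device \citep[see][]{Lac08}.

For the necessary conditions we use the generic identifiability of BAPs \citep{Bri02}, in the recursive form of \citet{Foy12} and \citet{Omm17}. Its good behavior at the identity matrix is exploited by \citet{Now17} and \citet{Omm22}. We prove what we need in Lemma~\ref{lem:ident}. The induced subgraph theorem for algebraic equivalence is stated by \citet{Omm24}.

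\subsection*{Outline of this Paper}
Section~\ref{sec:model} defines the model and states the results. The proofs are in the Appendix. The proof of the main theorem is in Appendix~\ref{app:sufficient} and is independent of the other proofs.

\section{Model and Equivalence} \label{sec:model}

\subsection{Graph Terminology}
A \emph{path diagram} $G$ on $V = \{1,\ldots,d\}$ is a set of directed edges $i \to j$ and bidirected edges $i \leftrightarrow j$ between distinct nodes. Each end of an edge carries a \emph{mark}, which is an arrowhead or a tail. We write $\pa(i)$ for the set of $k$ with $k \to i$, and $G_W$ for the subgraph induced by $W \subseteq V$. The diagram is \emph{acyclic} if it has no directed cycle, and \emph{simple} if no two edges join the same pair of nodes. A \emph{bow} is a pair of edges $i \to j$ and $i \leftrightarrow j$. A \emph{BAP} is a simple acyclic diagram.

The \emph{skeleton} is obtained by erasing all marks. A \emph{collider triple} consists of an edge between $i$ and $j$ and an edge between $j$ and $k \ne i$, both with an arrowhead at $j$. It is a \emph{v-structure} if $i$ and $k$ are not adjacent.

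Two diagrams have the \emph{same skeleton and collider triples} if their edges can be matched one to one, preserving endpoints, so that collider triples correspond. For simple diagrams the matching is unique and this is the usual notion. With bows, the matching is implicit in the proof of \citet{Now17}, which copies weights edge by edge.\footnote{Comparing only adjacencies and triples of nodes would make the theorem false for diagrams with bows. The diagram $1 \to 2 \leftrightarrow 3$ forces $\Sigma_{13} = 0$. Adding $2 \to 3$ removes this constraint, but creates no new adjacency and no new triple of nodes that forms a collider.}

\subsection{The Model}
The structural equations of $G$ are
\begin{align} \label{eq:sem}
  X_i = \sum_{k \in \pa(i)} B_{ik} X_k + \epsilon_i, \qquad i \in V,
\end{align}
where the errors have covariance matrix $\Omega$. The parameter space $\Theta_G$ consists of the pairs $(B,\Omega)$ of real $d \times d$ matrices such that
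\begin{itemize}
  \item $B_{ik} = 0$ unless $k \to i$, and $I-B$ is invertible (which is automatic if $G$ is acyclic);
  \item $\Omega$ is symmetric positive semidefinite, and $\Omega_{ik} = 0$ unless $i = k$ or $i \leftrightarrow k$.
\end{itemize}
The covariance matrix of $X$ is $\phi(B,\Omega) = (I-B)^{-1}\Omega(I-B)^{-T}$, so that
\begin{align} \label{eq:omega}
  \Sigma = \phi(B,\Omega) \quad \Longleftrightarrow \quad \Omega = (I-B)\Sigma(I-B)^T.
\end{align}
As in \citet{Now17}, the model is $\cS_G = \phi(\Theta_G)$, and $\bar{\cS}_G$ is the set of its elements with unit diagonal. We write $\cZ_G$ for the Zariski closure of $\cS_G$, that is, the set of common zeros of all polynomials that vanish on $\cS_G$.

\subsection{Equivalence Properties}

\begin{mydef}
Two diagrams $G, G'$ on $V$ are distributionally equivalent if $\bar{\cS}_G = \bar{\cS}_{G'}$, and algebraically equivalent if $\cZ_G = \cZ_{G'}$.
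\end{mydef}

\subsubsection{Necessary Conditions} \label{sec:necessary}
Equivalence passes to induced subgraphs in the following two senses.

\begin{theorem} \label{thm:subgraph}
Let $G, G'$ be BAPs on $V$, and let $W \subseteq V$.
\begin{enumerate}
  \item[(a)] If $\cS_G = \cS_{G'}$, then $\cS_{G_W} = \cS_{G'_W}$.
  \item[(b)] If $G$ and $G'$ are distributionally or algebraically equivalent, then $\cS_{G_W}$ and $\cS_{G'_W}$ agree outside the zero set of a polynomial $q$ with $q(I) \ne 0$. In particular, they have the same Euclidean closure and the same Zariski closure.
\end{enumerate}
\end{theorem}

Part (a) is the implication that \citet{Now17} set out to show in the proof of their Theorem~1. That proof treats models as algebraic varieties, and part (b) contains the theorem in this sense. We do not prove that $\bar{\cS}_G = \bar{\cS}_{G'}$ alone forces $\bar{\cS}_{G_W}$ and $\bar{\cS}_{G'_W}$ to agree also at the zeros of $q$. An argument about varieties does not decide this either, and it is not needed for the graphical conclusion.

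\begin{corollary} \label{cor:necessary}
If two BAPs are distributionally equivalent, then their skeletons agree and so do their v-structures.
\end{corollary}

\subsubsection{Sufficient Conditions}
The main theorem is the following.

\begin{theorem}[\citealp{Now17}, Theorem~2] \label{thm:sufficient}
If two acyclic path diagrams $G, G'$ have the same skeleton and collider triples, then $\cS_G = \cS_{G'}$. In particular, they are distributionally equivalent.
\end{theorem}

For simple diagrams, acyclicity can be dropped.

\begin{theorem} \label{thm:cyclic}
If two simple, possibly cyclic path diagrams $G, G'$ have the same skeleton and collider triples, then $\cS_G = \cS_{G'}$.
\end{theorem}

By \eqref{eq:omega}, $\Sigma$ is positive definite exactly when $\Omega$ is. Both theorems therefore remain true if $\Omega$ is required to be positive definite, as in \citet{Ame20}.

\section{Conclusions}
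Two BAPs with the same skeleton and collider triples can differ only in arrowheads that are alone at their nodes. Such arrowheads can be added and removed one at a time, and each change amounts to redefining a single error term. This proves the sufficient condition of \citet{Now17}, and together with cycle reversal it gives the exact version of the result of \citet{Ame20}. The condition is not necessary, and our argument does not give a graphical characterization of distributional equivalence.

\appendix
\section{Appendix}

\subsection{Necessary Conditions} \label{app:necessary}
For every invertible diagonal matrix $D$, the pair $(DBD^{-1}, D\Omega D)$ lies in $\Theta_G$ whenever $(B,\Omega)$ does, and
\begin{align} \label{eq:scale}
  \phi(DBD^{-1}, D\Omega D) = D\,\phi(B,\Omega)\,D.
\end{align}
Hence $\bar{\cS}_G$ determines the positive definite elements of $\cS_G$. These are dense in $\cS_G$, as one sees by replacing $\Omega$ with $\Omega + \delta I$ for small $\delta > 0$. So distributional equivalence implies algebraic equivalence.

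\begin{lemma} \label{lem:ident}
For each BAP $G$ there is a polynomial $q_G$ with $q_G(I) \ne 0$ such that every positive semidefinite $\Sigma \in \cZ_G$ with $q_G(\Sigma) \ne 0$ has exactly one preimage in $\Theta_G$.
\end{lemma}

\begin{proof}
Number the nodes in topological order. Since $G$ has no bows, $\Omega_{pi} = 0$ for $p \in \pa(i)$. By \eqref{eq:omega}, any preimage of $\Sigma$ therefore satisfies
\begin{align} \label{eq:rows}
  \sum_{k \in \pa(i)} \big[(I-B)\Sigma\big]_{pk}\, B_{ik} = \big[(I-B)\Sigma\big]_{pi}, \qquad p \in \pa(i).
\end{align}
This is a square linear system for row $i$ of $B$, whose coefficients involve only $\Sigma$ and earlier rows. At $\Sigma = I$, if the earlier rows vanish, the system has identity matrix and zero right-hand side, so row $i$ vanishes too.

Solve the systems in order by Cramer's rule, and let $q_G$ be the product of the numerators of their determinants. Then $q_G(I) \ne 0$. Wherever $q_G \ne 0$, the systems have a unique solution $\hat B(\Sigma)$, whose entries are polynomials divided by powers of $q_G$. The only possible preimage of $\Sigma$ is thus $(\hat B, \hat\Omega)$ with $\hat\Omega = (I-\hat B)\Sigma(I-\hat B)^T$.

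The matrix $\hat\Omega$ is positive semidefinite if $\Sigma$ is. Consider an entry of $\hat\Omega$ that $\Theta_G$ requires to be zero. Multiplied by a high enough power of $q_G$, it becomes a polynomial that vanishes on $\cS_G$, and hence on $\cZ_G$. So $(\hat B,\hat\Omega) \in \Theta_G$ for every $\Sigma$ as in the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subgraph}]
Let $A \in \cS_{G_W}$. Write $A \oplus 0$ and $A \oplus I$ for its block diagonal extensions to $V$. Extending the parameters by $B = 0$ and by $\Omega = 0$ or $\Omega = I$ shows that both lie in $\cS_G$. In each part we find $(B',\Omega') \in \Theta_{G'}$ with
\begin{align} \label{eq:block}
  \Omega'_{WW} = (I-B'_{WW})\,A\,(I-B'_{WW})^T.
\end{align}
This shows that $A \in \cS_{G'_W}$, and the reverse inclusion follows by symmetry.

(a) Take any preimage of $A \oplus 0$ in $\Theta_{G'}$. Then \eqref{eq:block} is the $W \times W$ block of \eqref{eq:omega}.

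(b) Put $q(A) = q_G(A \oplus I)\,q_{G'}(A \oplus I)$ and suppose that $q(A) \ne 0$. Since $\cZ_G = \cZ_{G'}$, Lemma~\ref{lem:ident} gives a unique preimage $(B',\Omega') \in \Theta_{G'}$ of $A \oplus I$. Let $D$ be diagonal with entries $1$ on $W$ and $-1$ elsewhere. By \eqref{eq:scale}, $(DB'D, D\Omega'D)$ is also a preimage, so $B' = DB'D$. Thus $B'$ is block diagonal, and \eqref{eq:omega} again gives \eqref{eq:block}.

For the closures, note that the free entries of $(B,\Omega) \in \Theta_{G_W}$ range over a convex set with nonempty interior. The function $q \circ \phi$ is a polynomial in these entries and is nonzero at $(0,I)$. So the matrices with $q \ne 0$ are dense in $\cS_{G_W}$, and likewise in $\cS_{G'_W}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:necessary}]
By Theorem~\ref{thm:subgraph}(b), an entry of $\Sigma$ vanishes identically on $\cS_{G_W}$ if and only if it does so on $\cS_{G'_W}$. For $W = \{i,j\}$, the entry $\Sigma_{ij}$ vanishes identically exactly when there is no edge. So the skeletons agree.

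Now let $W = \{i,j,k\}$ induce a path with middle node $j$. If $j$ is a collider, then $X_i = \epsilon_i$ and $X_k = \epsilon_k$, so $\Sigma_{ik} = 0$. Otherwise we may assume that $j \to k$, and then $\Sigma_{ik} = B_{kj}\Sigma_{ij}$ does not vanish identically. So the v-structures agree.
\end{proof}

\subsection{Sufficient Conditions} \label{app:sufficient}

\begin{lemma} \label{lem:move}
Let $i \ne j$ be nodes of a path diagram, and suppose that no edge joining $i$ to a third node has an arrowhead at $i$. Then the model is the same whether $i$ and $j$ are joined by $i \to j$ alone, by $i \leftrightarrow j$ alone, or by these two edges.
\end{lemma}

\begin{proof}
It suffices to take parameters for the diagram with both edges and to eliminate either edge without changing $X$. By assumption $X_i = \epsilon_i$, and $\epsilon_i$ is uncorrelated with $\epsilon_k$ for all $k \ne i,j$. For $t \in \mathbb{R}$, rewrite the $j$th equation of \eqref{eq:sem} using
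\begin{align*}
  B_{ji}X_i + \epsilon_j = (B_{ji} - t)X_i + (\epsilon_j + t\epsilon_i).
\end{align*}
This is an elementary row operation on $I-B$, which therefore stays invertible. The only covariance between distinct errors that changes is $\Omega_{ij}$, which becomes $\Omega_{ij} + t\Omega_{ii}$. The choice $t = B_{ji}$ eliminates $i \to j$. The choice $t = -\Omega_{ij}/\Omega_{ii}$ eliminates $i \leftrightarrow j$; if $\Omega_{ii} = 0$, then $\Omega_{ij}$ is zero already.
\end{proof}

A \emph{move} replaces $i \to j$ by $i \leftrightarrow j$, or the reverse, when no other edge has an arrowhead at $i$ or joins $i$ to $j$. By Lemma~\ref{lem:move} a move preserves the model. It clearly preserves the skeleton and the collider triples. It also preserves acyclicity, because $i$ has no parents.

\begin{proof}[Proof of Theorem~\ref{thm:sufficient}]
Suppose first that $G$ and $G'$ are BAPs. We use induction on the number of marks in which they differ. If $G \ne G'$, it suffices to find a move, in either graph, that lowers this number. Observe that
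\begin{itemize}
  \item[$(*)$] an arrowhead present in only one of the two graphs is the only arrowhead at its node in that graph,
\end{itemize}
since otherwise it would be part of a collider triple that the other graph lacks.

\emph{Case 1: some edge is $i \leftrightarrow j$ in one graph and $i \to j$ in the other.} By $(*)$, removing the arrowhead at $i$ from the former graph is a move.

\emph{Case 2: every edge on which the graphs differ is directed in both, in opposite directions.} Among these edges choose $i \to j$ in $G$ with $i$ earliest in a topological order of $G$. By $(*)$, no other edge has an arrowhead at $i$ in $G'$. An arrowhead at $i$ in $G$ would therefore lie on another reversed edge $k \to i$, contrary to the choice of $i$. So there is none, and replacing $i \to j$ by $i \leftrightarrow j$ in $G$ is a move.

In both cases one differing mark disappears. This proves the theorem for BAPs.

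\medskip
It remains to allow bows. The induction above applies unchanged if all bows agree edge by edge in $G$ and $G'$, so we reduce to this situation. Take a bow on $\{i,j\}$, which is then present in both graphs, and call the other edges \emph{outer}. An outer arrowhead at $i$ or $j$ forms a collider triple with $i \leftrightarrow j$, so these arrowheads are the same in both graphs.

If in either graph the tail of the bow's directed edge is at a node with an outer arrowhead, then the collider triples at that node identify the directed edge and its direction. In this case the two bows agree. Otherwise Lemma~\ref{lem:move} lets us replace each of the two bows by $i \leftrightarrow j$ alone, after which the graphs still have the same skeleton and collider triples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cyclic}]
We use induction on the number of edges and, for a fixed number of edges, on the number of differing marks. The preceding argument for BAPs needed acyclicity only in Case~2, to find a reversed edge $i \to j$ of $G$ with no reversed edge pointing into $i$. If there is no such edge, then following reversed edges backwards yields a directed cycle $C$ of $G$ all of whose edges are reversed in $G'$. By $(*)$, the nodes of $C$ have no other arrowheads in $G$.

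Let $G^*$ be $G$ with $C$ reversed. It has the same skeleton and collider triples as $G$ and differs from $G'$ in fewer marks. So it suffices to show that $\cS_G = \cS_{G^*}$, and by symmetry that $\cS_G \subseteq \cS_{G^*}$.

Let $(B,\Omega) \in \Theta_G$. If some edge of $C$ has weight zero, delete it from both $G$ and $G^*$. The induction on the number of edges then gives $\phi(B,\Omega) \in \cS_{G^*}$. Otherwise, for each edge $k \to l$ of $C$, rewrite the equation $X_l = B_{lk}X_k + \epsilon_l$ as
\begin{align*}
  X_k = B_{lk}^{-1}X_l - B_{lk}^{-1}\epsilon_l.
\end{align*}
This permutes and rescales rows of $I-B$, which therefore stays invertible. Each error on $C$ is uncorrelated with all other errors, before and after the change. We have thus written the same $X$ as a solution of structural equations for $G^*$.
\end{proof}

\end{document}
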